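# Convergence of SecApp via a Single Penalized Ascent Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** SecApp is a federated policy-gradient method that filters poisoned gradients and then runs a variance-reduced loop of geometric length. Its convergence proof couples three recursions and imports its estimates on importance weights and on the filter. We give a short, self-contained proof. It applies the smoothness inequality once, to the objective minus a quadratic penalty, and the penalty cancels when the loop stops. We obtain the stated bound at the stated step size, with the constant 512 lowered to 64. The printed theorem has two slips, a missing square and an inequality that should be an equality. We correct both and show by example that each makes the literal statement false.

## I. Introduction

In federated reinforcement learning (FRL), agents send policy gradients to a server that maintains a shared policy. A compromised agent can send any vector, so the server must filter what it receives. Even after filtering, the aggregate is biased, and a variance-reduced method reuses that bias over many steps.

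Zhang et al. [1] proposed SecApp for this setting. Their main theorem bounds the expected squared gradient of its output when fewer than half of the agents are malicious. The only earlier proof we know is theirs, which follows the scheme of [2]–[4].

**Main Contribution:** We replace that scheme by one inequality for one potential. There is no separate recursion for the distance travelled or for its correlation with the aggregation error. Every supporting estimate is proved here, including the concentration inequality.

**Theory Achievement:** Let $\eta$ be the step size, $\xi$ the batch size, $\psi$ the filtering threshold and $\Delta$ the initial optimality gap. After $T$ rounds, the expected squared gradient is at most $4\Delta/(\eta\xi T)+32\psi^2$. At the step size of [1], the first term equals theirs, while their remaining terms sum to $144\psi^2$.

The proof has three ingredients:

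- A triangle inequality bounds the error of the filter.
- The inequality $\tanh x\le x$ bounds the effect of the importance weights.
- One penalized ascent inequality handles the whole inner loop.

**Notations:** We write $[K]=\{1,\dots,K\}$. Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. Motivation and Observation

Three observations about [1] guide the argument. The symbols are defined in Sections III–V.

***Observation 1. The aggregation error needs no recursion of its own.*** An inner step has mean $\nabla\mathcal L(w)+\varepsilon$, where $\varepsilon$ is the aggregation error. The proof in [1] separates the two summands. It applies the geometric stopping identity to each of $\mathcal L(w)$, $\|w-w^0\|^2$ and $\langle\varepsilon,w-w^0\rangle$, substitutes the results into one another, and tunes a Young inequality. If the mean is kept whole, one use of the identity is enough.

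***Observation 2. The earlier estimates do not reach the stated step size.*** The proof in [1] asks for $L_\ell\Phi\eta^3\xi^2\le 1/20$, but its final choice of $\eta$ makes this quantity $1/8$. When $\xi=4\Phi/L_\ell^2$, the coefficient it obtains for $\|\nabla\mathcal L\|^2$ is negative. Lemma 2 below improves the variance constant from $2\Phi$ to $8\Phi/7$, which leaves enough room.

***Observation 3. The printed statement needs two corrections.*** First, [1] sets $\Phi=L_g+Z_g^2Z_w$. The term $L_g$ comes from squaring an $L_g$-Lipschitz bound, so it should be $L_g^2$, as in [5, Theorem 5.5]. Second, [1] allows every $\eta\le 1/(2\tau\xi^{2/3})$, but its bound does not depend on $\eta$ and its proof substitutes equality. Appendix B gives a counterexample for each slip. Theorem 1 covers every step size in this range. It also covers the printed $\Phi$ whenever $L_g\le1$ or the horizon satisfies $H\ge 4M/(3G^2)$.

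## III. Problem Statement and System Architecture

**Learning problem:** A policy $\pi_w$ induces a law $d(\cdot|w)$ on trajectories $\upsilon=(s_h,a_h)_{h=0}^{H-1}$ of a Markov decision process. Rewards lie in $[0,R]$ and the discount factor is $\gamma\in(0,1)$. The server seeks to maximize
$$\mathcal L(w)=\mathbb E_{\upsilon\sim d(\cdot|w)}\mathcal R(\upsilon),\qquad \mathcal R(\upsilon)=\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h).$$
The REINFORCE estimator with baseline $Z_b$ is
$$g(\upsilon|w)=(\mathcal R(\upsilon)-Z_b)\sum_{h=0}^{H-1}\nabla\log\pi_w(a_h|s_h),$$
and its mean under $d(\cdot|w)$ is $\nabla\mathcal L(w)$. The importance weight is $\delta(\upsilon|w,w')=d(\upsilon|w')/d(\upsilon|w)$.

**Threat model:** A fraction $\alpha<1/2$ of the $K$ agents are malicious and may send arbitrary vectors. The server does not know which agents these are.

**Attacker's knowledge:** Malicious messages may depend on the whole past and on the benign messages of the current round. The server draws its samples afresh after the messages arrive.

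## IV. The SecApp Algorithm

We recall the algorithm of [1] in the setting analyzed there: mini-batch size one, and constant $\xi$ and $\eta$. Given $\tilde w_0$ and an initial vector $\mu_0$, round $t=1,\dots,T$ proceeds as follows.

1. Set $w_t^0=\tilde w_{t-1}$. Each benign agent $k$ sends the average $\mu_t^k$ of $g(\upsilon|w_t^0)$ over $\xi$ independent trajectories from $d(\cdot|w_t^0)$.
2. Let $\mathcal S$ consist of the messages that are within distance $\psi$ of more than $K/2$ messages. Let $\mu_t^{\mathcal S}$ be a member of $\mathcal S$ closest to its mean.
3. Let $\mu_t$ be the average of the messages indexed by
$$\mathcal W_t=\{k\in[K]:\|\mu_t^k-\mu_{t-1}\|\le\lambda\|\mu_t^{\mathcal S}-\mu_{t-1}\|\}.$$
4. Draw $N$ independently, with $\mathbb P(N=n)=\frac1{\xi+1}\big(\frac{\xi}{\xi+1}\big)^n$ for $n\ge0$. For $0\le n<N$, sample $\upsilon\sim d(\cdot|w_t^n)$ and set
$$\zeta_t^n=g(\upsilon|w_t^n)-\delta(\upsilon|w_t^n,w_t^0)\,g(\upsilon|w_t^0)+\mu_t,\qquad w_t^{n+1}=w_t^n+\eta\zeta_t^n.$$
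5. Set $\tilde w_t=w_t^N$.

The output $\tilde w_a$ is drawn uniformly from $\tilde w_1,\dots,\tilde w_T$.

**Remark:** Empty sets require conventions. If $\mathcal S$ is empty, [1] raises the threshold by an unspecified amount. We allow any raised value up to $2\sigma$ that makes $\mathcal S$ nonempty in that round, with $\sigma$ as in Assumption 1. The value $2\sigma$, used in [3], [4], always works, because the benign messages form a majority of diameter at most $2\sigma$. If $\mathcal W_t$ is empty, the average in [1] is undefined, and we set $\mu_t=\mu_t^{\mathcal S}$. Neither convention affects a run in which both sets are nonempty.

## V. Theoretical Analysis of Robustness Guarantees

We use the three assumptions of [1].

**Assumption 1** (Bounded estimator error). For all $w$ and $\upsilon$, $\|g(\upsilon|w)-\nabla\mathcal L(w)\|\le\sigma$.

**Assumption 2** (Importance weights). For all $w,w'$, the variance of $\delta(\upsilon|w,w')$ under $\upsilon\sim d(\cdot|w)$ is at most $Q$.

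**Assumption 3** (Policy derivatives). For all $w,s,a$, $\|\nabla\log\pi_w(a|s)\|\le G$ and $\|\nabla^2\log\pi_w(a|s)\|\le M$.

As in [1], put
$$L_\ell=\frac{HM(R+HG^2)}{1-\gamma},\qquad L_g=\frac{HM(R+|Z_b|)}{1-\gamma},$$
$$Z_g=\frac{HG(R+|Z_b|)}{1-\gamma},\qquad Z_w=H(Q+1)(2HG^2+M).$$

*Remark.* Since $|\mathcal R(\upsilon)-Z_b|\le(R+|Z_b|)/(1-\gamma)$, summing Assumption 3 over $h$ gives
$$\|g(\upsilon|w)\|\le Z_g,\qquad \|g(\upsilon|w)-g(\upsilon|w')\|\le L_g\|w-w'\|.\tag{1}$$
The proof applies to any unbiased estimator satisfying (1) and Assumption 1.

**Theorem 1** (Convergence of SecApp). *Suppose that Assumptions 1–3 hold, $\mathcal L$ is $L_\ell$-smooth and $\alpha<1/2$. Let $\Phi=L_g^2+Z_g^2Z_w$. If $L_g\le1$ or $4M\le3HG^2$, one may instead take $\Phi=L_g+Z_g^2Z_w$. Put $\tau=(L_\ell\Phi)^{1/3}$ and assume*
$$\xi\ge\frac{4\Phi}{L_\ell^2},\qquad 0<\eta\le\frac1{2\tau\xi^{2/3}}.$$
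*Let $V=2\log(2K/\theta)$ and $\psi=2\sigma\sqrt{V/\xi}$, where $\theta\in(0,1)$ satisfies $\theta=V/(4\xi)$ and $2K/\theta\le e^{\xi/2}$. In each round, let the scaling factor satisfy*
$$(1+\lambda)\,\|\mu_t^{\mathcal S}-\mu_{t-1}\|\le\psi.\tag{2}$$
*Then, with $\Delta=\sup\mathcal L-\mathcal L(\tilde w_0)$,*
$$\mathbb E\|\nabla\mathcal L(\tilde w_a)\|^2\le\frac{4\Delta}{\eta\xi T}+32\psi^2.\tag{3}$$
*In particular, for $\eta=1/(2\tau\xi^{2/3})$,*
$$\mathbb E\|\nabla\mathcal L(\tilde w_a)\|^2\le\frac{8\tau\Delta}{T\xi^{1/3}}+16\psi^2+\frac{64\sigma^2V}{\xi}.\tag{4}$$

Condition (2) is the condition on $\lambda$ in [1] with its denominator cleared. Inequality (4) is the bound of [1] with 64 in place of 512.

The conditions on $\theta$ give $V\le\xi$. Hence $\theta\le1/4$ and $\xi\ge V\ge2\log8>4$. Since $\xi$ is an integer,
$$\xi\ge5,\qquad \psi\le2\sigma,\qquad \psi^2=16\theta\sigma^2.\tag{5}$$

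**Lemma 1** (Aggregation error). *The error $\varepsilon_t=\mu_t-\nabla\mathcal L(w_t^0)$ satisfies $\mathbb E\|\varepsilon_t\|^2\le8\psi^2$.*

*Proof.* Let $\rho\le\sigma$ be the largest distance from a benign message to $\nabla\mathcal L(w_t^0)$. Let $\psi_t\le2\sigma$ be the threshold actually used to form $\mathcal S$.

By (2), every message indexed by $\mathcal W_t$ is within $\psi$ of $\mu_t^{\mathcal S}$, and hence so is $\mu_t$. Two majorities intersect, so $\mu_t^{\mathcal S}$ is within $\psi_t$ of a benign message. Therefore
$$\|\varepsilon_t\|\le\psi+\psi_t+\rho\le5\sigma.$$

If $\rho\le\psi/2$, all benign messages pass the test at threshold $\psi$. Then $\psi_t=\psi$ and $\|\varepsilon_t\|\le5\psi/2$. Conditionally on the past, the vector Hoeffding inequality (Appendix A) and a union bound give $\mathbb P(\rho>\psi/2)\le2Ke^{-V/2}=\theta$. By (5),
$$\mathbb E\|\varepsilon_t\|^2\le\tfrac{25}4\psi^2+25\theta\sigma^2=\tfrac{125}{16}\psi^2\le8\psi^2.\qquad\blacksquare$$

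**Lemma 2** (Correction term). *Put $\Lambda=\sqrt{8\Phi/7}$. For $\upsilon\sim d(\cdot|w)$, the vector $X=g(\upsilon|w)-\delta(\upsilon|w,w')g(\upsilon|w')$ satisfies*
$$\mathbb EX=\nabla\mathcal L(w)-\nabla\mathcal L(w'),\qquad \mathbb E\|X\|^2\le\Lambda^2\|w-w'\|^2.$$
*In particular, $\mathcal L$ is $\Lambda$-smooth.*

*Proof.* A change of measure gives the formula for $\mathbb EX$, and also $\mathbb E\delta=1$. The transition probabilities cancel in $\delta$, so $|\log\delta|\le HG\|w-w'\|$. Thus
$$|\delta-1|=(\delta+1)\tanh\tfrac{|\log\delta|}2\le\tfrac{\delta+1}2\,HG\|w-w'\|,\qquad \mathbb E\big(\tfrac{\delta+1}2\big)^2\le Q+1.$$
Write $X=[g(\upsilon|w)-g(\upsilon|w')]+(1-\delta)g(\upsilon|w')$. By (1) and Minkowski's inequality,
$$(\mathbb E\|X\|^2)^{1/2}\le(L_g+c)\|w-w'\|,\qquad c=HGZ_g\sqrt{Q+1}.$$

It remains to check that $7(L_g+c)^2\le8\Phi$. Since $MZ_g=GL_g$, we have $Z_g^2Z_w=2c^2+cL_g\sqrt{Q+1}\ge2c^2+cL_g$. Hence
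$$7(L_g+c)^2\le8Z_g^2Z_w+8L_g^2-(3c-L_g)^2.$$
This settles the case $\Phi=L_g^2+Z_g^2Z_w$, and the other choice of $\Phi$ when $L_g\le1$. If $4M\le3HG^2$, then $3c\ge4L_g$, so the right side is at most $8Z_g^2Z_w\le8\Phi$. Smoothness follows from $\|\mathbb EX\|^2\le\mathbb E\|X\|^2$. $\blacksquare$

*Proof of Theorem 1.* **Step I (Constants).** The objective is $L$-smooth with $L=\min(L_\ell,\Lambda)$. The conditions on $\eta$ and $\xi$ give
$$L_\ell\Phi\eta^3\xi^2\le\tfrac18,\qquad (\Phi\eta^2\xi)^3=(L_\ell\Phi\eta^3\xi^2)^2\,\frac{\Phi}{L_\ell^2\xi}\le\tfrac1{256}<\big(\tfrac16\big)^3.$$
Hence $L\Lambda^2\eta^3\xi^2\le1/7$ and $\Lambda^2\eta^2\xi\le1/5$. As $\xi\ge5$, also $L\eta\le\Lambda\eta\le1/5$. So $\beta=L\eta+1/(2\xi)$ satisfies
$$\beta\le\tfrac15+\tfrac1{10}<\tfrac13,\qquad \beta\Lambda^2\eta^2\xi^2\le\tfrac17+\tfrac1{10}<\tfrac14.\tag{6}$$

**Step II (Penalized ascent).** Fix a round, condition on everything up to the computation of $\mu_t$, and drop the subscript $t$. Continue the inner iteration for all $n\ge0$, independently of $N$. Define
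$$f(w)=\mathcal L(w)-\frac{\|w-w^0\|^2}{4\eta\xi},\qquad p_n=\nabla\mathcal L(w^n),\qquad u_n=\frac{w^n-w^0}{2\eta\xi}.$$
The function $f$ is $(\beta/\eta)$-smooth, and $\nabla f(w^n)=p_n-u_n$. Given $w^n$, Lemma 2 shows that $\zeta^n$ has mean $m_n=p_n+\varepsilon$ and second moment at most $\|m_n\|^2+4\Lambda^2\eta^2\xi^2\|u_n\|^2$. Smoothness and (6) now give
$$
\begin{aligned}
\tfrac1\eta\,\mathbb E\big[f(w^{n+1})-f(w^n)\mid w^n\big]
&\ge\langle p_n-u_n,m_n\rangle-\tfrac16\|m_n\|^2-\tfrac12\|u_n\|^2\\
&\ge\tfrac14\|p_n\|^2-\|\varepsilon\|^2-\|u_n\|^2.
\end{aligned}\tag{7}
$$
The last two expressions differ by exactly $\frac12\|u_n-m_n\|^2+\frac1{12}\|p_n-2\varepsilon\|^2$.

**Step III (Stopping).** The bound $\|\zeta^n\|\le Z_g(1+\delta)+\|\mu\|$ and Assumption 2 give $\mathbb E\|u_n\|^2=O(n^2)$. Since $\mathcal L$ and $\nabla\mathcal L$ are bounded, all expectations below are finite.

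The law of $N$ gives $\mathbb Ef(w^N)=\frac1{\xi+1}f(w^0)+\frac\xi{\xi+1}\mathbb Ef(w^{N+1})$. Equivalently,
$$\tfrac1\eta\,\mathbb E\big[f(w^{N+1})-f(w^N)\big]=\frac{\mathbb Ef(w^N)-f(w^0)}{\eta\xi}=\frac{\mathbb E\mathcal L(w^N)-\mathcal L(w^0)}{\eta\xi}-\mathbb E\|u_N\|^2.$$
Compare this with (7), averaged over $n=N$. The term $\mathbb E\|u_N\|^2$ cancels. Removing the conditioning, we obtain
$$\tfrac14\,\mathbb E\|\nabla\mathcal L(\tilde w_t)\|^2\le\frac{\mathbb E[\mathcal L(\tilde w_t)-\mathcal L(\tilde w_{t-1})]}{\eta\xi}+\mathbb E\|\varepsilon_t\|^2.$$
Averaging over $t$ and applying Lemma 1 proves (3). Substituting $\eta=1/(2\tau\xi^{2/3})$ and $16\psi^2=64\sigma^2V/\xi$ gives (4). $\blacksquare$

*Remark.* The filter enters only through $\mathbb E\|\varepsilon_t\|^2$. Any aggregation rule with mean squared error at most $B$ therefore satisfies (3) with $4B$ in place of $32\psi^2$.

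## VI. Related Works

***Geometric inner loops.*** The stopping identity in Step III is Lemma A.2 of Lei et al. [2]. Khanduri et al. [3] adapted their analysis to Byzantine workers, and Fan et al. [4] carried it to policy gradients. The two slips of Observation 3 already appear in the parameter choices of [4]. The filters of [3], [4] yield bounds that improve with $K$, which neither [1] nor Theorem 1 claims.

***Potential functions.*** Combining the objective with the squared distance to the snapshot is a known idea. Reddi et al. [6] use weights defined by a backward recursion. The closest precedent is Qian, Qu and Richtárik [7, Theorem 5.1], who use a constant weight for loopless SVRG. Their theorem assumes an exact snapshot gradient and a smaller step size, so it does not imply Theorem 1. Keeping the bias inside the mean direction is familiar from the analysis of biased SGD [8]. Our contribution is to combine these ideas in (7), which absorbs an adversarial snapshot error at the step size of [1].

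***Supporting estimates.*** The majority argument of Lemma 1 comes from [9] and [3], while [1] cites the version in [10]. For importance weights, [1] cites Lemma 6.1 of Xu et al. [5], which is proved through Rényi divergence. Lemma 2 uses the same splitting of $X$ as [5], but needs only a pointwise bound on $\log\delta$, of the kind used in [11].

## VII. Conclusion

The convergence of SecApp follows from one ascent inequality for a penalized objective and two elementary moment bounds. With the two necessary corrections, this gives the theorem of [1] under the same three assumptions and with a smaller error term.

## Appendix A. The Vector Hoeffding Inequality

Let $Y_1,\dots,Y_\xi$ be independent centered random vectors with $\|Y_i\|\le\sigma$, where $\sigma>0$. (If $\sigma=0$, then $\rho=0$ in Lemma 1 and no tail bound is needed.) For $r>0$,
$$\mathbb P\Big(\Big\|\frac1\xi\sum_iY_i\Big\|>r\Big)\le2e^{-\xi r^2/(2\sigma^2)}.$$
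This standard inequality, and the use of $\cosh$ to prove it, can be found in Pinelis [12]. We include a proof for completeness.

*Proof.* For $s>0$, the function $y\mapsto\cosh(s\sqrt y)$ is increasing and convex on $[0,\infty)$, by its power series. For a fixed vector $x$,
$$\|x+Y_i\|^2\le\|x\|^2+\sigma^2+2\langle x,Y_i\rangle.$$
The right side lies between $(\|x\|-\sigma)^2$ and $(\|x\|+\sigma)^2$, and its mean is their midpoint. Bounding the convex function by its chord gives
$$\mathbb E\cosh(s\|x+Y_i\|)\le\cosh(s\|x\|)\cosh(s\sigma).$$
By induction, $\mathbb E\cosh(s\|\sum_iY_i\|)\le\cosh(s\sigma)^\xi\le e^{\xi s^2\sigma^2/2}$. Apply Markov's inequality with $\cosh z\ge e^z/2$ and $s=r/\sigma^2$. $\blacksquare$

## Appendix B. Counterexamples to the Printed Statement

This appendix is not used in the proof of Theorem 1.

Take one state, horizon $H=1$ and actions $a\in\{0,1\}$ with reward $a$. Let $R=1$ and $\gamma=Z_b=1/2$. For $\omega\ge4$ and $w\in\mathbb R$, set
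$$\pi_w(1)=\mathcal L(w)=\frac12+\frac{\sin\omega w}{\omega},\qquad\text{so that}\qquad g(a|w)=\frac{\cos\omega w}{1\pm(2/\omega)\sin\omega w},$$
with the plus sign for $a=1$. Both action probabilities lie in $[1/4,3/4]$. Assumptions 1–3 therefore hold with $\sigma=4/\omega$, $Q=2$, $G=4$ and $M=4\omega+16$. The objective is $L_\ell$-smooth, since $L_\ell=34M\ge\omega$.

Let all agents be benign. The equation $\theta=V/(4\xi)$ reads $2\xi\theta=\log(2K/\theta)$. Its root tends to zero as $\xi\to\infty$, and all conditions of [1] on $\theta$ hold once $\theta\le1/4$.

Take $T=1$, $\tilde w_0=0$, $\lambda=1$ and $\mu_0=1-\psi/2$, a vector that [1] leaves unspecified. Every message equals 1. Thus (2) holds, both filters retain every agent, and $\mu_1=1$. Also $\Delta=1/\omega$.

**The missing square:** Use the printed $\Phi=L_g+Z_g^2Z_w$ and $\eta=1/(2\tau\xi^{2/3})$. Fix $\xi$ with $\theta\le1/4$ and let $\omega\to\infty$. Both $\Phi$ and $L_\ell$ have order $\omega$, so $\xi\ge4\Phi/L_\ell^2$ eventually, and $\tau$ has order $\omega^{2/3}$.

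The product $\eta\omega$ is continuous in $\omega$ and tends to infinity. It therefore lies in $2\pi\mathbb Z$ for arbitrarily large $\omega$. For those $\omega$, every iterate lies in $(2\pi/\omega)\mathbb Z$, because $g=\delta=\zeta=1$ at such points. Hence $\mathbb E|\mathcal L'(\tilde w_1)|^2=1$, while the claimed bound is $O(\omega^{-1/3})$.

**The step size:** Use either value of $\Phi$ and take $\omega=4$. Choose $\xi\ge4\Phi/L_\ell^2$ so large that $\theta\le1/4$ and the claimed bound is below $1/2$. That bound does not involve $\eta$. Since $|g|\le2$ and $\delta\le3$, we have $|\tilde w_1|\le9\eta N$. By bounded convergence, $\mathbb E|\mathcal L'(\tilde w_1)|^2\to1$ as $\eta\to0$, which contradicts the bound.
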